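# Weight-based Analysis of Online Stochastic Bin Packing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta and Radovanovic showed that their distribution-oblivious heuristic PD-exp packs $n$ i.i.d. permanent items with expected regret at most $\sqrt{8|\mathcal C|(n+|\mathcal C|)}$. Here $\mathcal C$ is the finite set of feasible bin configurations, closed under removal of items. We give a short proof of this theorem for the same algorithm, step sizes and constant. The algorithm has a penalty parameter $\kappa$, which their statement leaves unspecified. We obtain their bound at $\kappa=1$, and $\kappa$ times their bound for every $\kappa\ge1$.

We weigh each item by the cost of its cheapest placement. One induction shows that a feasible bin weighs at most 1 under the weights of any fixed time. A second shows that the algorithm's bins collect weight almost 1 on average. The proof needs no Linear Program, comparison policy, Lyapunov function or second-order expansion.

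**Categories and Subject Descriptors**

F.2.2 [**Nonnumerical Algorithms and Problems**]; G.3 [**Probability and Statistics**]

**Keywords**

Stochastic bin packing; Weighting functions; Amortized analysis

## 1. MODEL AND NOTATION

Items arrive one at a time, must be placed on arrival, and never leave. Their types $S_1,S_2,\ldots\in[J]$ are independent draws from an unknown distribution $F=(p_1,\ldots,p_J)$.

The *configuration* $c$ of a bin is the multiset of types in it. We write $x_{cj}$ for the multiplicity of $j$ in $c$, and $c\cup j$ for the result of adding one item of type $j$. The feasible configurations form a finite set $\mathcal C$. As under any capacity constraints, $\mathcal C$ is closed under removal of items. It contains $\emptyset$ and every single item.

Let $N_c(t)$ count the bins in configuration $c\ne\emptyset$ once $t$ items are packed. We call $c$ *available* at time $t$ if $c=\emptyset$ or $N_c(t-1)>0$. We compare

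$$N_F^{PD}(n)=\sum_{c\ne\emptyset}N_c(n)$$

with $N_F^{OPT}(n)$, the least number of bins into which $S_1,\ldots,S_n$ can be packed offline.

### 1.1 Review of Earlier Analyses

**Drift arguments:** PD-exp and its guarantee are due to Gupta and Radovanovic [5, Theorem 1], where the result is stated without proof. Their detailed analysis, for one-dimensional bins, is in [6]. As we recall it, that analysis adapts the treatment of the Sum of Squares rule by Csirik et al. [2, Lemma 2.2]. An optimal fractional packing defines a randomized comparison policy, which requires a state-dependent ordering and a threshold index for the items of each ideal bin. The drift of a penalized Lagrangian under this policy is then bounded by a second-order expansion, with a correction for the changing step size.

Our Lemma 1 is a dual counterpart of the comparison policy of [2], and its telescoping along a chain of configurations comes from there. Discarding the items of nonpositive weight makes every ordering work and removes the threshold. Our Lemma 2 replaces the Lagrangian and both of its error estimates by one invariant on individual bins. These two steps are the contribution of this note.

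**Weights and charges:** Bounding bin weights from both sides is the classical method of Johnson et al. [7]. Storing credit on the elements of a stack is standard amortized analysis [9]. Using dual prices that are fixed before the next arrival is also standard; see Agrawal and Devanur [1].

**Other algorithms:** Liu and Li [8] obtain $O(\sqrt n)$ regret when $n$ is known. Darmasubramanian et al. [3] obtain $OPT+o(OPT)$ bins for one-dimensional items in random order. Both papers analyze algorithms other than PD-exp. The classical configuration LP [4] appears below only in Section 2.1.2, after the main proof. No cited result is used in our proofs.

## 2. ALGORITHM AND ANALYSIS

### 2.1 Bin Packing with Permanent Items

Fix $\kappa\ge1$ and positive, nonincreasing step sizes $\epsilon(t)$. Let

$$g_t(k)=1-\kappa e^{-\epsilon(t)k},\qquad k=0,1,2,\ldots$$

> **Algorithm PD-exp [5]:** When item $t$, of type $j$, arrives:
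>
> - Set $V_\emptyset(t)=0$, and $V_c(t)=g_t(N_c(t-1))$ for $c\neq\emptyset$.
> - Among available $c$ with $c\cup j\in\mathcal C$, choose one that minimizes $V_{c\cup j}(t)-V_c(t)$. Put the item in a bin with that configuration.

Ties may be broken by any rule that does not see future items.

**Theorem 1.** *Let $\kappa\ge 1$ and $\epsilon(t)=\sqrt{\frac{|\mathcal C|}{2(|\mathcal C|+t)}}$. For every $F$ and every $n\ge1$,*

$$\mathbf E\big[N_F^{PD}(n)\big]\le \mathbf E\big[N_F^{OPT}(n)\big]+\kappa\sqrt{8|\mathcal C|(n+|\mathcal C|)}.$$

The case $\kappa=1$ is the bound of [5]. It is the value at which an unoccupied configuration has the same potential as $\emptyset$. Remark 1 shows that the bound of [5] cannot hold uniformly in $\kappa$.

#### 2.1.1 Proof of Theorem 1

Define the *weight* of type $j$ at time $t$ to be the minimum that the algorithm would compute for it:

$$w_t(j)=\min\big\{V_{c\cup j}(t)-V_c(t)\;:\;c\text{ available at time }t,\ c\cup j\in\mathcal C\big\}.$$

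The minimum exists because $c=\emptyset$ always qualifies. The function $w_t$ is determined before item $t$ arrives. Both lemmas below hold for every input sequence.

**Lemma 1.** *For every $t$ and every $c\in\mathcal C$, we have $\sum_j x_{cj}\,w_t(j)\le1$.*

*Proof.* Drop the index $t$. Deleting items of nonpositive weight keeps $c$ feasible and does not lower its weight, so assume that all its items have positive weight. Add them to an empty bin in any order. We claim that each configuration $d$ along the way is available and that $V_d$ is at least the total weight of $d$.

This holds for $d=\emptyset$. If it holds for $d$ and the next item has type $j$, the definition of $w(j)$ gives

$$V_{d\cup j}\ \ge\ V_d+w(j)\ \ge\ \text{weight of }d\cup j\ >\ 0.$$

An unavailable configuration has potential $1-\kappa\le0$, so $d\cup j$ is available. This proves the claim. Hence $c$ weighs at most $V_c\le1$. ∎

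**Lemma 2.** *The number of bins used after $n$ items is at most*

$$\sum_{t=1}^n w_t(S_t)+\kappa D_n,\qquad\text{where}\quad D_n=\sum_{t=1}^n\epsilon(t)+(|\mathcal C|-1)\Big(1+\frac1{\epsilon(n)}\Big).$$

*Proof.* Keep the bins of each nonempty configuration in a stack. Bins with the same configuration are interchangeable, so we may assume that the algorithm takes the top bin of the chosen stack (or a new bin), adds the item, and puts the bin on top of its new stack. The *height* of a bin is the number of bins below it.

Give item $t$ the *charge* $w_t(S_t)+\kappa\epsilon(t)$. The charge of a bin is the sum of the charges of its items. We show by induction on $t$ that

$$\text{after step }t,\text{ a bin at height }k\text{ has charge at least }g_t(k).\tag{1}$$

There are no stacked bins at $t=0$. Since $g_t\le g_{t-1}$, the bins that do not move at step $t$ continue to satisfy (1).

Suppose item $t$ has type $j$ and goes into a bin with configuration $c$. Before receiving it, this bin has charge at least $V_c(t)-\kappa\epsilon(t)$. For $c=\emptyset$ this is clear. Otherwise the bin is at height $k=N_c(t-1)-1$, so its charge is at least

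$$g_t(k)\ \ge\ g_t(k+1)-\kappa\epsilon(t)\ =\ V_c(t)-\kappa\epsilon(t),$$

because $g_t(k+1)-g_t(k)\le\kappa(1-e^{-\epsilon(t)})\le\kappa\epsilon(t)$.

The item adds the charge $V_{c\cup j}(t)-V_c(t)+\kappa\epsilon(t)$. The bin therefore ends with charge at least $V_{c\cup j}(t)=g_t(N_{c\cup j}(t-1))$, and its new height is exactly $N_{c\cup j}(t-1)$. This proves (1).

By (1), a final stack of $h$ bins has total charge at least

$$h-\kappa\sum_{k\ge0}e^{-\epsilon(n)k}\ =\ h-\kappa\Big(1+\frac1{e^{\epsilon(n)}-1}\Big)\ \ge\ h-\kappa\Big(1+\frac1{\epsilon(n)}\Big).$$

Summing over the $|\mathcal C|-1$ stacks gives the lemma. ∎

*Proof of Theorem 1.* Fix $t\le n$. Let $S_1',\ldots,S_n'$ be a fresh i.i.d. sample from $F$, independent of the run of the algorithm. Applying Lemma 1 to each bin of an optimal packing of this sample shows that $\sum_i w_t(S_i')$ is at most the number of bins in that packing. Since $S_t$ is independent of $w_t$, each $w_t(S_i')$ is distributed as $w_t(S_t)$. Thus

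$$n\,\mathbf E[w_t(S_t)]\le\mathbf E\big[N_F^{OPT}(n)\big].$$

Summing over $t$ and using Lemma 2, we get $\mathbf E[N_F^{PD}(n)]\le\mathbf E[N_F^{OPT}(n)]+\kappa D_n$.

Finally, put $R=\sqrt{2|\mathcal C|(n+|\mathcal C|)}$. Then $|\mathcal C|/\epsilon(n)=R$, and

$$\sum_{t=1}^n\epsilon(t)\le\int_0^n\epsilon(s)\,ds=R-\sqrt2\,|\mathcal C|.$$

Therefore

$$D_n\ \le\ 2R-1\ <\ \sqrt{8|\mathcal C|(n+|\mathcal C|)}.\tag{2}$$

This completes the proof. ∎

**Remark 1 (the parameter $\kappa$).** Take one item type, with two items fitting in a bin, and let $\kappa=e^n$. Write $N_1,N_2$ for the numbers of bins with one and two items, and $V_1,V_2$ for their potentials. During the first $n$ steps, $N_1\le N_2$ implies $V_1<0\le V_2-V_1$, so the algorithm opens a new bin. Hence $N_1\ge N_2-1$ throughout, and at least $(2n-1)/3$ bins are used, against an optimum of $\lceil n/2\rceil$. Some restriction on $\kappa$ is thus needed in the statement of [5]. We make no claim for $\kappa<1$.

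**Remark 2 (indexing).** One could also read [5] as packing item $t$ with step size $\epsilon(t-1)$. This raises $D_n$ by at most $\epsilon(0)<1$, which the slack in (2) absorbs. Theorem 1 holds under either reading.

#### 2.1.2 Guarantees against adaptive input

The same two lemmas also give the LP benchmark, even when the distribution changes over time. Let

$$b(F)=\min\Big\{\sum_{c\in\mathcal C} n_c\;:\;n_c\ge0\ \ \forall c,\quad \sum_{c\in\mathcal C} n_cx_{cj}=p_j\ \ \forall j\Big\}$$

be the value of the configuration LP.

**Corollary 1.** *Suppose that, given the past, $S_t$ has a distribution $F_t$ chosen as a function of $S_1,\ldots,S_{t-1}$. With $\kappa\ge1$ and $\epsilon(t)$ as in Theorem 1, the number $N^{PD}(n)$ of bins used satisfies*

$$\mathbf E\big[N^{PD}(n)\big]\le\sum_{t=1}^n\mathbf E[b(F_t)]+\kappa\sqrt{8|\mathcal C|(n+|\mathcal C|)}.$$

*Proof.* Condition on the first $t-1$ steps, and let $(n_c)$ be optimal for $F_t$. By Lemma 1, the conditional mean of $w_t(S_t)$ is

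$$\sum_c n_c\sum_jx_{cj}w_t(j)\ \le\ \sum_c n_c\ =\ b(F_t).$$

Now apply Lemma 2 and (2). ∎

For i.i.d. input the sum in Corollary 1 equals $n\,b(F)$. The window-smoothed bound and the model with departures in [5] are separate results, which we do not treat.
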